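# LIPSCHITZ RETRACTIONS ONTO INTRINSICALLY APPROXIMATELY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a closed intrinsically approximately convex subset of a Euclidean space is, for every $\eta>0$, a $(1+\eta)$-Lipschitz retract of a neighborhood. In a Hilbert space the same holds if the set has a modulus of approximate convexity satisfying a square Dini condition. On the other hand, every infinite dimensional Banach space contains a compact intrinsically approximately convex set which is nowhere a local Lipschitz retract. In an infinite dimensional Hilbert space, all closed sets with modulus $(\log 1/t)^{-\alpha}$ are Lipschitz neighborhood retracts if and only if $\alpha>1/2$.

*2020 Mathematics Subject Classification.* 49J52, 54C15, 46T20.

*Key words and phrases.* Approximately convex set, Kirszbraun theorem, Lipschitz retraction, projection, subsmooth set.

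## 1. Introduction

A closed convex subset of a Hilbert space is a nonexpansive retract of the space. Much of the usefulness of sets of positive reach and of prox-regular sets comes from the survival of this property: near such a set the metric projection is single-valued and Lipschitzian, with a rate close to one ([4], [6], [16]). These are second order classes. Their first order counterpart is the following one, due to Ngai and Penot. Here $d_E$ is the distance function to $E$.

**Definition 1.1.** ([15, Def. 4.1]) A subset $E$ of a Banach space is *intrinsically approximately convex at* $\bar x\in E$ if for every $\varepsilon>0$ the inequality
$$d_E((1-t)x+ty)\le \varepsilon t(1-t)\|x-y\|\qquad \forall t\in[0,1] \tag{1.1}$$
holds for all $x,y\in E$ close enough to $\bar x$. Mention of $\bar x$ is omitted when this is so at every point of $E$.

The notion is unchanged under equivalent norms. By [15, Cor. 4.7], in Hilbert spaces it covers the subsmooth sets of [1] and the super-regular sets of [10]. In $\mathbb R^n$ it also covers the amenable sets defined by $C^1$ constraints ([11]).

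The last section of [15] relates projections to approximate convexity of $d_E$ outside $E$. For the sets of Definition 1.1, however, the metric projection may be multivalued arbitrarily close to $E$, as for the hypograph of $|r|^{3/2}$. We ask whether another map can take its place, and we obtain three results.

In $\mathbb R^n$ the answer is always positive. There are neighborhood retractions which are $(1+\eta)$-Lipschitz and which move each point $w$ by at most $(1+\eta)d_E(w)$ (Theorem 3.1).

In a Hilbert space the answer depends on the modulus $\omega$ for which (1.1) holds with $\varepsilon=\omega(\|x-y\|)$. If
$$\int_0\frac{\omega(t)^2}{t}\,dt<\infty, \tag{1.2}$$
the same conclusion holds, with bounds independent of the dimension (Theorem 4.1). This includes all moduli $ct^\beta$, $0<\beta\le1$, whereas prox-regularity corresponds to $\beta=1$.

In the opposite direction, if
$$\int_0\frac{\omega(t)^2}{t\,\log(1/\omega(t))}\,dt=\infty, \tag{1.3}$$
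then every infinite dimensional Banach space contains a compact set with modulus $\omega$ which has no Lipschitz retraction near any of its points (Theorem 5.1). Both integrals are taken near $0$. The two conditions settle all the moduli $(\log 1/t)^{-\alpha}$ in Hilbert spaces, including the critical one. We do not decide the case of moduli which satisfy neither.

The closest earlier results we know are the following. Michael [14] obtained continuous retractions onto paraconvex sets by iterating convex approximations, an idea which we use in Section 4. Balashov and Repovš [2] obtained retractions which are uniformly continuous on balls, for sets with a second order modulus of nonconvexity. Lewis, Nicolae and Tian [11] joined nearby points of amenable and prox-regular sets by almost straight smooth paths. Square Dini conditions are known to give bi-Lipschitz parametrizations of Reifenberg flat sets in $\mathbb R^n$ ([5], [19]). Those sets are close to planes of a fixed dimension, which ours need not be.

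## 2. Preliminaries

All spaces are real, $E$ is nonempty and closed, and we often write $d$ for $d_E$. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. Hilbert norms are denoted by $|\cdot|$, and $P_V$ is the orthogonal projection onto $V$. A map *fixes* $E$ if it is the identity on $E$. A *retraction* onto $E$ is a map with values in $E$ which fixes $E$.

We say that $E$ is *$\varepsilon$-convex on* a set $B$ if (1.1) holds for all $x,y\in E\cap B$. A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ which vanishes exactly at $0$; thus $\omega(t)/t$ is nonincreasing. The set $E$ *has modulus* $\omega$ if (1.1) holds with $\varepsilon=\omega(\|x-y\|)$ for all $x,y\in E$. Since (1.1) always holds with $\varepsilon=2$, a covering argument shows that a compact set is intrinsically approximately convex if and only if it has a modulus.

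In the rest of this section $E$ lies in a Hilbert space $H$. A *proximal normal* at $x\in E$ is a nonnegative multiple of a vector $w-x$, where $x$ is a nearest point to $w$ in $E$. The *deviation* of a convex combination $b=\sum t_ix_i$ is $(\sum t_i|x_i-b|^2)^{1/2}$.

The first lemma is a quantitative Hilbert space form of [15, Thm 4.5].

**Lemma 2.1.** (a) *If (1.1) holds for a pair $x,y\in E$ and $\nu$ is a proximal normal at $x$, then $\langle\nu,y-x\rangle\le\varepsilon|\nu||y-x|$.*

(b) *Let $\omega$ be a modulus such that, for all $x,y\in E$ and all proximal normals $\nu$ at $x$,*
$$\langle\nu,y-x\rangle\le|\nu|\,\omega(|y-x|)\,|y-x|. \tag{2.1}$$
*Then $E$ has modulus $8\omega$. Moreover, $d(b)\le2\sigma\omega(\sigma)$ for every convex combination $b$ of points of $E$ with deviation $\sigma$.*

*Proof.* (a) For $\nu=w-x\ne0$ one has $|\nu|=d(w)\le|\nu-t(y-x)|+\varepsilon t|y-x|$. Differentiate at $t=0$.

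(b) Let $b=\sum t_ix_i\notin E$. By Stechkin's theorem [18], the points having a nearest point in $E$ are dense. Take such points $w_k\to b$, with nearest points $p_k$. Then $|p_k-b|\to d(b)$. Averaging (2.1) for $\nu=w_k-p_k$ gives
$$d(b)\le\liminf_k\sum_it_i\,|x_i-p_k|\,\omega(|x_i-p_k|). \tag{2.2}$$

If $b=(1-t)x+ty$ and $\ell=|x-y|$, then $d(b)\le\min(t,1-t)\ell$. The upper limits of $|x-p_k|$ and $|y-p_k|$ are thus at most $2t\ell$ and $2(1-t)\ell$. Hence $d(b)\le4t(1-t)\ell\omega(2\ell)\le 8t(1-t)\ell\omega(\ell)$.

In general $d(b)\le\sigma$, so $\sum t_i|x_i-p_k|^2\to\sigma^2+d(b)^2\le2\sigma^2$. Choose $\alpha,\beta\ge0$ such that $\omega(s)\le\alpha+\beta s$ for all $s$, with equality at $\sigma$. Then (2.2) yields $d(b)\le\sqrt2\alpha\sigma+2\beta\sigma^2\le2\sigma\omega(\sigma)$. □

The next map comes from the proximal hull of the indicator function $\iota_E$, a standard tool of regularization ([9], [17, Example 1.44]).

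**Lemma 2.2.** *For $\lambda\in(0,1)$ there is a $(1-\lambda)^{-1}$-Lipschitz map $T_\lambda:H\to H$ with the following properties. For each $w$, one has $|T_\lambda w-w|\le d(w)$, and $T_\lambda w$ is a limit of convex combinations of points of $E$ whose deviations have upper limit at most $d(w)/\sqrt\lambda$.*

*Proof.* Let $g$ be the closed convex hull of $|\cdot|^2+\iota_E$ and let $v:=g-|\cdot|^2$. Then $v(b)$ is the least lower limit of the squared deviations of convex combinations of points of $E$ tending to $b$. In particular $v\ge0$, and $v=0$ on $E$. Let $T_\lambda w$ be the minimizer in $b$ of
$$|b-w|^2+\lambda v(b)=(1-\lambda)\Big|b-\frac w{1-\lambda}\Big|^2+\lambda g(b)+\text{const}.$$
Proximal maps of closed convex functions are nonexpansive, which gives the Lipschitz bound. Comparison with points $b\in E$ gives $|T_\lambda w-w|^2+\lambda v(T_\lambda w)\le d(w)^2$. □

This construction commutes with translations and homotheties.

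**Lemma 2.3.** *Let $\theta_i\to0_+$ and let $E_i\subset\mathbb R^n$ be closed and $\theta_i$-convex on $B[0,1/\theta_i]$, with $d_{E_i}(0)=1$. Let $T^i$ be the map $T_\lambda$ of $E_i$, for a fixed $\lambda$. Along a subsequence, $d_{E_i}\to d_C$ and $T^i\to T$ locally uniformly, where $C$ is closed and convex and $T$ is a continuous retraction of $\mathbb R^n$ onto $C$.*

*Proof.* The Arzelà–Ascoli theorem provides the limits. The limit of $d_{E_i}$ is the distance to its zero set $C$, which is convex by (1.1). Clearly $T$ fixes $C$.

Given $w$, Lemma 2.2 provides convex combinations $b_i=\sum_lt_{il}x_{il}$ of points of $E_i$ such that $b_i\to Tw$ and $\sum_lt_{il}|x_{il}|^2$ is bounded. By convexity of $d_C$, for each $\rho\ge1$,
$$d_C(b_i)\le\sup_{E_i\cap B[0,\rho]}d_C+\frac2\rho\sum_lt_{il}|x_{il}|^2.$$
Letting $i\to\infty$ and then $\rho\to\infty$, we get $Tw\in C$. □

## 3. Retractions in Euclidean spaces

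**Theorem 3.1.** *For every $n$ and $\eta>0$ there is $\varepsilon>0$ with the following property. For each nonempty closed $E\subset\mathbb R^n$ there is a $(1+\eta)$-Lipschitz map $R:\mathbb R^n\to\mathbb R^n$ which fixes $E$ and satisfies*
$$R(w)\in E,\qquad|R(w)-w|\le(1+\eta)d(w) \tag{3.1}$$
*whenever $E$ is $\varepsilon$-convex on $B[w,d(w)/\varepsilon]$. In particular:*

(a) *if $E$ is intrinsically approximately convex at $\bar x$, then (3.1) holds for all $w$ near $\bar x$;*

(b) *if $E$ is intrinsically approximately convex, it is a $(1+\eta)$-Lipschitz retract of a neighborhood;*

(c) *if $E$ is $\varepsilon$-convex on $\mathbb R^n$, it is a $(1+\eta)$-Lipschitz retract of $\mathbb R^n$.*

An infinite iteration of maps $T_\lambda$ loses a factor at each scale. We shall instead reach $E$ in $n$ steps, each of which adds one direction along which $E$ is almost flat near the current point.

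Let $\theta\in(0,1)$, let $B$ be a closed ball and let $V$ be a linear subspace. The pair $(B,V)$ is called *$\theta$-adapted* if $E$ is $\theta$-convex on $B$ and $|P_V\nu|\le\theta|\nu|$ for all proximal normals $\nu$ at points of $E\cap B$.

Let $G_k(\theta)$ consist of $E$ and of those $y\notin E$ for which $(B[y,d(y)/\theta],V)$ is $\theta$-adapted for some $V$ of dimension $k$. Looking at a nearest point to $y$, one sees that $G_n(\theta)=E$.

We shall use repeatedly that a $2$-Lipschitz map $F$ which fixes $E$ satisfies
$$|F(y)-y|\le3d(y),\qquad d(F(y))\le2d(y). \tag{3.2}$$

We begin with slowly varying cutoff functions of Whitney type.

**Lemma 3.2.** *Given $\beta>0$, there are $\Lambda=\Lambda(n,\beta)$ and locally Lipschitzian functions $\varphi_\gamma:\mathbb R^n\setminus E\to[0,1]$, divided into $N:=3^{n+1}$ classes, such that:*

(a) *at each point some $\varphi_\gamma$ equals $1$;*

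(b) *each point has a neighborhood on which at most one member of each class is not identically zero;*

(c) *$|\nabla\varphi_\gamma|\le\beta/d$ almost everywhere;*

(d) *$|y-y'|\le\Lambda d(y')$ whenever $\varphi_\gamma(y)\varphi_\gamma(y')>0$.*

*Proof.* Let $\alpha:\mathbb R\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[0,1]$ and supported in $[-1/2,3/2]$. For $b>1$ and $\gamma=(i,m_1,\dots,m_n)\in\mathbb Z^{n+1}$ set
$$\varphi_\gamma(y):=\alpha(\log_bd(y)-i)\prod_{l=1}^n\alpha(b^{-i-3}y_l-m_l).$$
The classes are the residue classes modulo $3$, so (a) and (b) hold. On the support, $b^{i-1/2}\le d\le b^{i+3/2}$. Hence $d\,|\nabla\varphi_\gamma|\le2/\log b+2nb^{-3/2}$, which gives (c) for large $b$. Finally, (d) holds with $\Lambda=2\sqrt n\,b^4$. □

The next map either sends a point of $G_k(\theta)$ into $E$, or brings it near a chord of $E$ which is transversal to $V$.

**Lemma 3.3.** *Given $n$ and $\eta\in(0,1)$, there are $\kappa,\bar\theta>0$ with the following property. For $k<n$, $\theta<\bar\theta$ and each $E$, there is a $(1+\eta)$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ fixing $E$ such that, whenever $y\in G_k(\theta)$ and $z:=F(y)\notin E$, there are a $\theta$-adapted pair $(B,V)$ with $\dim V=k$ and points $p,q\in E\cap B$ satisfying*
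$$B[z,d(z)/\sqrt\theta]\subset B,\qquad|P_{V^\perp}(q-p)|\ge\kappa\,(|z-p|+|z-q|). \tag{3.3}$$

*Proof.* Choose $\beta\in(0,1)$ so small that the recursion
$$L_0=1,\qquad L_c=(1+n\beta^2)^{1/2}L_{c-1}+6\beta$$
gives $L_N\le1+\eta$. Take the functions of Lemma 3.2. Choose $\bar\theta\le1/(4\sqrt n)$ such that $6(1+\Lambda)\bar\theta^{1/2}\le1$.

*Local maps.* Call $\gamma$ active if $\varphi_\gamma(y_\gamma)>0$ for some $y_\gamma\in G_k(\theta)\setminus E$. If $\gamma$ is not active, let $S_\gamma$ be the identity.

If $\gamma$ is active, fix such a point $y_\gamma$, put $B_\gamma:=B[y_\gamma,d(y_\gamma)/\theta]$, and fix $V=V_\gamma$ of dimension $k$ such that $(B_\gamma,V)$ is $\theta$-adapted. Write $z_j$ for the coordinates of $P_{V^\perp}z$ in an orthonormal basis of $V^\perp$. Using the formulas of McShane [13], set
$$a_j(z):=\min_{q\in E\cap B_\gamma}\big(q_j+\beta|P_V(q-z)|\big),\qquad b_j(z):=\max_{q\in E\cap B_\gamma}\big(q_j-\beta|P_V(q-z)|\big).$$
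These are $\beta$-Lipschitz functions of $P_Vz$. Let $S_\gamma$ leave $P_Vz$ unchanged and replace each $z_j$ by the median of $a_j(z),z_j,b_j(z)$. The median is nonexpansive for the maximum norm, so $S_\gamma$ is $(1+n\beta^2)^{1/2}$-Lipschitz. It fixes $E\cap B_\gamma$, since $a_j(q)\le q_j\le b_j(q)$ there.

Suppose that $\gamma$ is active, that $\varphi_\gamma(y)>0$, and that $z$ is the image of $y$ under a $2$-Lipschitz map fixing $E$. By (3.2) and Lemma 3.2(d),
$$B[z,d(z)/\sqrt\theta]\subset B\big[y_\gamma,(1+\Lambda)(4+2/\sqrt\theta)d(y_\gamma)\big]\subset B_\gamma. \tag{3.4}$$
Thus $S_\gamma$ fixes the nearest points to $z$, and
$$|S_\gamma z-z|\le3d(z)\le6d(y). \tag{3.5}$$

*Gluing.* Let $F_0$ be the identity. For $c=1,\dots,N$, let $F_c$ fix $E$ and be given outside $E$ by
$$F_c(y):=F_{c-1}(y)+\sum_{\gamma\text{ in class }c}\varphi_\gamma(y)\big(S_\gamma F_{c-1}(y)-F_{c-1}(y)\big).$$
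Assume $F_{c-1}$ is $L_{c-1}$-Lipschitz. By (3.5) and Lemma 3.2(b), (c), the map $F_c$ is continuous on $\mathbb R^n$ and locally $L_c$-Lipschitz outside $E$. Cutting a segment at its first and last points in $E$, if there are any, we see that $F_c$ is $L_c$-Lipschitz. Put $F:=F_N$.

*The chord.* Let $y\in G_k(\theta)$ with $z:=F(y)\notin E$. Take $\gamma$ with $\varphi_\gamma(y)=1$, say in class $c$. It is active; put $(B,V):=(B_\gamma,V_\gamma)$. The inclusion in (3.3) follows from (3.4).

Let $u:=F_c(y)=S_\gamma F_{c-1}(y)$. By (3.5), each later step moves the current point by at most three times its distance to $E$. Hence $\delta:=d(u)>0$.

Let $p$ be a nearest point to $u$. It lies in $B$, so $|P_V(u-p)|\le\theta\delta$. Thus $|u_j-p_j|\ge\delta/(2\sqrt n)$ for some $j$, and by symmetry we may assume $u_j>p_j$. Then $a_j(u)\le p_j+\beta\theta\delta<u_j$. Since $u$ is in the range of $S_\gamma$, the number $u_j$ lies between $a_j(u)$ and $b_j(u)$. So $u_j\le b_j(u)$, and some $q\in E\cap B$ satisfies
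$$m:=|P_{V^\perp}(q-p)|\ge q_j-p_j\ge\frac{\delta}{2\sqrt n}+\beta|P_V(q-u)|.$$
As $|P_{V^\perp}(q-u)|\le m+\delta$, we obtain
$$|u-p|+|u-q|\le(4\sqrt n+1+1/\beta)\,m.$$
Each later step multiplies the distances to $p$ and $q$ by at most $4$. Hence (3.3) holds with $\kappa:=4^{-N}(4\sqrt n+1+1/\beta)^{-1}$. □

A small averaging turns the chord into a new flat direction.

**Proposition 3.4.** *Given $k<n$ and $\eta,\theta'\in(0,1)$, there is $\theta\in(0,1)$ such that, for each $E\subset\mathbb R^n$, some $(1+\eta)$-Lipschitz map $S:\mathbb R^n\to\mathbb R^n$ fixes $E$ and sends $G_k(\theta)$ into $G_{k+1}(\theta')$.*

*Proof.* Take $\lambda\in(0,1)$ with $(1+\lambda)(1+2\lambda)/(1-\lambda)\le1+\eta$. Let $\mu$ be the uniform probability on the unit ball and set
$$U(z):=(1-\lambda)T_\lambda z+\lambda\int T_\lambda(z+2d(z)u)\,d\mu(u).$$
This map fixes $E$ and is $(1+2\lambda)/(1-\lambda)$-Lipschitz. Put $S:=U\circ F$, where $F$ is given by Lemma 3.3 with $\lambda$ in place of $\eta$. We claim that $S$ has the required property when $\theta$ is small, uniformly in $E$.

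Otherwise there are $\theta_i\to0$, sets $E_i$ and points $z_i\notin E_i$ such that (3.3) holds with data $B_i,V_i,p_i,q_i$, while $U_i(z_i)$ is not in the set $G_{k+1}(\theta')$ of $E_i$. After translation and scaling, $z_i=0$ and $d_{E_i}(0)=1$. We may assume that $V_i\to V$ and that the conclusion of Lemma 2.3 holds.

At almost every point of a fixed ball, and for large $i$, the gradient of $d_{E_i}$ is either zero or a unit proximal normal at a point of $E_i\cap B_i$. Thus $|P_{V_i}\nabla d_{E_i}|\le\theta_i$ there. In the limit, $C+V=C$.

Let $o_i$ be a nearest point to $0$ in $E_i$. By (3.3), one of $p_i,q_i$, call it $x_i$, satisfies $|P_{V_i^\perp}(x_i-o_i)|\ge\kappa|x_i|$. Since $|x_i|\ge1$, the point $c_i:=o_i+(x_i-o_i)/|x_i|$ lies on $[o_i,x_i]$, and
$$|c_i-o_i|\le2,\qquad d_{E_i}(c_i)\le2\theta_i,\qquad|P_{V_i^\perp}(c_i-o_i)|\ge\kappa.$$
So $C$ contains two points whose difference is not in $V$. Hence $\dim C\ge k+1$.

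The points $U_i(0)$ converge to
$$b:=(1-\lambda)T(0)+\lambda\int T(2u)\,d\mu(u)\in C.$$
If an affine function $\ell$ is nonnegative on $C$ and vanishes at $b$, then $\ell\circ T=0$ on $B(0,2)$. Thus $\ell$ vanishes on the nonempty relatively open set $C\cap B(0,2)$, and therefore on $C$. It follows that $b$ is in the relative interior of $C$.

Let $W$ be a subspace of dimension $k+1$ parallel to the affine hull of $C$. The balls $B_i':=B[U_i(0),d_{E_i}(U_i(0))/\theta']$ shrink to $b$. By Lemma 2.1(a), any cluster point of unit proximal normals at points of $E_i\cap B_i'$ is normal to $C$ at $b$, hence orthogonal to $W$. So, for large $i$, either $U_i(0)\in E_i$ or $(B_i',W)$ is $\theta'$-adapted. This is a contradiction. □

*Proof of Theorem 3.1.* We may assume $\eta<1$. Define $\eta'$ by $(1+\eta')^{n+1}=1+\eta$. Starting from $\theta_n:=1/2$, Proposition 3.4 gives numbers $\theta_{n-1},\dots,\theta_0$, independent of $E$, and $(1+\eta')$-Lipschitz maps which fix $E$ and send $G_k(\theta_k)$ into $G_{k+1}(\theta_{k+1})$. Their composition $R_0$ sends $G_0(\theta_0)$ into $G_n(1/2)=E$.

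Define $\lambda$ by $(1-\lambda)^{-1}=1+\eta'$. By Lemma 2.3 and scaling, for small $\varepsilon$, independent of $E$, one has $d(T_\lambda w)\le\eta d(w)/3$ for all $w\in G_0(\varepsilon)$. If also $1/\varepsilon\ge1+1/\theta_0$, then $T_\lambda w\in G_0(\theta_0)$. By (3.2), $R:=R_0\circ T_\lambda$ satisfies (3.1).

Assertions (a) and (b) follow because $B[w,d(w)/\varepsilon]$ shrinks to $\bar x$ as $w\to\bar x\in E$. Assertion (c) is immediate. □

In particular, the theory of integral currents in compact Lipschitz neighborhood retracts ([7, Section 4.4]) applies to all compact subsmooth or super-regular subsets of $\mathbb R^n$.

## 4. Retractions in Hilbert spaces

Induction on the dimension is no longer available, so we iterate the maps $T_\lambda$. The loss at each scale turns out to be quadratic in the modulus.

**Theorem 4.1.** *Let $E$ be a nonempty closed subset of a Hilbert space, with modulus $\omega$. Let $M\ge8$ and $\sigma>0$ satisfy $M\omega(\sigma)\le1/2$, and put*
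$$\Omega(s):=\exp\Big(4M^2\int_s^\sigma\frac{\omega(t)^2}t\,dt\Big).$$
*There is a retraction $R$ of the tube $\{d\le M\sigma\omega(\sigma)\}$ onto $E$ such that:*

(a) *$|R(w)-w|\le\frac M{M-2}\,d(w)$;*

(b) *$|R(x)-R(y)|\le3\,\Omega(|x-y|/2)\,|x-y|$ if $0<|x-y|\le\sigma$, so that $R$ is locally Hölderian with every exponent less than $1$;*

(c) *if (1.2) holds, $R$ is $\Omega(0)$-Lipschitz.*

*Thus, under (1.2), for every $\eta>0$ some tube around $E$ has a $(1+\eta)$-Lipschitz retraction onto $E$ satisfying (3.1).*

*Proof.* For $k\ge0$ set
$$\sigma_k:=2^{-k}\sigma,\qquad\varepsilon_k:=\omega(\sigma_k),\qquad\lambda_k:=M^2\varepsilon_k^2\le\tfrac14,\qquad r_k:=M\sigma_k\varepsilon_k.$$
By concavity, $r_{k+1}\ge r_k/4$. If $d(w)\le r_k$, then $s:=d(w)/\sqrt{\lambda_k}\le\sigma_k$, and Lemmas 2.1 and 2.2 give
$$d(T_{\lambda_k}w)\le2s\,\omega(s)\le\frac2M\,d(w)\le r_{k+1}.$$
Since $|T_{\lambda_k}w-w|\le d(w)$, the maps $R_K:=T_{\lambda_{K-1}}\circ\dots\circ T_{\lambda_0}$ converge on the tube to a retraction $R$ satisfying (a). Moreover $|R-R_K|\le\frac43r_K\le\frac23\sigma_K$, where $R_0$ is the identity.

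On $[\sigma_{k+1},\sigma_k]$ one has $\omega(t)\ge\varepsilon_kt/\sigma_k$. The integral of $\omega(t)^2/t$ over this interval is therefore at least $\frac38\varepsilon_k^2$. Since $-\log(1-\lambda_k)\le\frac43\lambda_k$, the map $R_K$ is $\Omega(\sigma_K)$-Lipschitz.

Letting $K\to\infty$ gives (c). Taking the least $K$ with $\sigma_K\le|x-y|$ gives the inequality in (b), and the Hölder property follows from $\omega(t)\to0$. For the last assertion, choose $M$ large and then $\sigma$ small. □

We deduce a Kirszbraun theorem for nonconvex targets.

**Corollary 4.2.** *Let $E$ be a nonempty closed subset of a Hilbert space $H$, with modulus $\omega$. Suppose that $\dim H<\infty$ or that (1.2) holds. For every $\eta>0$ there is $\rho>0$ such that each $L$-Lipschitz map $f$ from a subset $A$ of a Hilbert space $Z$ into $E$ has a $(1+\eta)L$-Lipschitz extension from $\{d_A<\rho/L\}$ into $E$. If $\operatorname{diam}f(A)<\rho$, it has such an extension to all of $Z$.*

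*Proof.* By Theorem 3.1 or 4.1, some tube $\{d_E<\rho\}$ has a $(1+\eta)$-Lipschitz retraction onto $E$. By Kirszbraun's theorem ([3, Chapter 1]), $f$ has an $L$-Lipschitz extension $Z\to H$. Compose it with the projection onto the closed convex hull of $f(A)$, and then with the retraction. □

## 5. Sets without Lipschitz retractions

**Theorem 5.1.** *Let $X$ be an infinite dimensional Banach space and let $\omega$ be a modulus satisfying (1.3). There is a nonempty compact set $E\subset X$ with modulus $\omega$ such that, for all $e\in E$ and $\rho>0$, no Lipschitz map $B(e,\rho)\to E$ fixes $E\cap B(e,\rho)$.*

The main step takes place in finite dimensions.

**Proposition 5.2.** *Let $\omega$ be a modulus satisfying (1.3), and let $L\ge1$, $\rho>0$. There are a Euclidean space $H$ and a nonempty compact set $E\subset B[0,\rho]\subset H$ with modulus $\omega$ such that no $L$-Lipschitz map $B[0,\rho]\to E$ fixes $E$.*

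The set will be a thickened graph over a ball of $\mathbb R^m$, oscillating at $N$ scales, with $m$ much larger than $N$. The position of a point inside the $j$th thickening damps all finer oscillations in one direction. This keeps the normals under control. A retraction can damp only $N$ directions in this way, and in a typical direction it has to follow all the oscillations.

The oscillations are supplied by Gaussian wave packets. Below, $C$ denotes absolute constants, and derivatives involving symmetric matrices are measured in the Hilbert–Schmidt norm. Let $\gamma_Q$ be the centered Gaussian density on $\mathbb R^m$ with covariance $Q$. In $L^2(\mathbb R^m;\mathbb C)$, regarded as a real Hilbert space, define the unit vector
$$\psi(x,Q)(\xi):=e^{i\langle\xi,x\rangle}\gamma_Q(\xi)^{1/2}.$$
It depends smoothly on $x\in\mathbb R^m$ and on the positive definite matrix $Q$.

**Lemma 5.3.** *Suppose $0<\delta\le1$ and $\delta I\le Q\le2I$. Then:*

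(a) *$|D_x\psi(x,Q)v|^2=\langle Qv,v\rangle$ and $\|D_x^2\psi(x,Q)\|\le C$;*

(b) *$\|D^k\psi(x,Q)\|\le C\delta^{-k}$ for $k=1,2,3$;*

(c) *$|\psi(x+h,Q')-\psi(x,Q)|^2\ge\frac12(1-e^{-2\langle Qh,h\rangle})$ for all $h$ and all positive definite $Q'$.*

*Proof.* Assertion (a) follows from the second and fourth Gaussian moments.

(b) Differentiate along a unit direction $(v,A)$. Put $K:=Q^{-1/2}AQ^{-1/2}$ and $\zeta:=Q^{-1/2}\xi$. The first three logarithmic derivatives of $\psi$ are
$$\ell_1=i\langle\zeta,Q^{1/2}v\rangle+\tfrac14\big(\langle K\zeta,\zeta\rangle-\operatorname{tr}K\big),$$
$$\ell_2=\tfrac14\operatorname{tr}K^2-\tfrac12\langle K^2\zeta,\zeta\rangle,\qquad\ell_3=\tfrac32\langle K^3\zeta,\zeta\rangle-\tfrac12\operatorname{tr}K^3.$$
Under $\gamma_Q$, the vector $\zeta$ is standard Gaussian. Since $\|K\|_{HS}\le1/\delta$, the $L^2$ norm of $\ell_k$ is at most $C\delta^{-k}$. So is its $L^6$ norm, because these norms are equivalent on Gaussian polynomials of degree at most two, with absolute constants ([8, Thm 5.10]). The derivatives of $\psi$ are $\psi\ell_1$, $\psi(\ell_1^2+\ell_2)$ and $\psi(\ell_1^3+3\ell_1\ell_2+\ell_3)$. Hölder's inequality and polarization give (b).

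(c) The distance from $\psi(x,Q)(\xi)$ to the line $\mathbb Re^{i\langle\xi,x+h\rangle}$ is $\gamma_Q(\xi)^{1/2}|\sin\langle\xi,h\rangle|$. Square and integrate. □

*Proof of Proposition 5.2.* Condition (1.3) is unchanged when $\omega$ is divided by a constant. It is therefore enough to obtain a set with modulus $C\omega$.

*Step 1: the scales.* Take $t_1>0$ with $\omega(t_1)\le1/2$ and put $t_{i+1}:=\omega(t_i)^{20}t_i$. The function $s^2/\log(1/s)$ increases on $(0,1)$, so the integral in (1.3) over $[t_{i+1},t_i]$ is at most $20\,\omega(t_i)^2$. Hence $\sum\omega(t_i)^2=\infty$.

Discard the indices with $\omega(t_i)<\omega(t_{i-1})/2$; their contribution to this sum is finite. Among the remaining $t_i$, choose a block $r_1>\dots>r_N$ such that, with $\varepsilon_j:=\omega(r_j)$,
$$1600L^4<\sum_{j=1}^N\varepsilon_j^2\le1600L^4+1. \tag{5.1}$$
The selection rule and the monotonicity of $\omega(t)/t$ give
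$$r_{j+1}\le\varepsilon_j^{20}r_j,\qquad\varepsilon_{j+1}/r_{j+1}\ge2\varepsilon_j/r_j. \tag{5.2}$$

The block can start as late as we wish. So we take $r_1$ and $\varepsilon_1$ small in terms of $L$, $\rho$ and absolute constants. In particular, putting $\varepsilon_0:=\varepsilon_1$, we may assume $\sum_{j=0}^N\varepsilon_j^3\le1$. Put $a:=64Lr_1$ and choose $m$ with
$$\frac2{\sqrt m}+\sqrt{\frac N{m-1}}\le\frac1{16L}. \tag{5.3}$$

By compactness, there is a finite dimensional subspace $Y$ of $L^2$ such that $\Psi:=P_Y\psi$ satisfies $|\Psi-\psi|\le\varepsilon_1$ for $|x|\le2a/r_N$ and $\varepsilon_N^3I\le Q\le2I$. The upper bounds given by Lemma 5.3(a), (b) remain valid for $\Psi$, for all $x$.

*Step 2: the set.* Let $H:=\mathbb R^m\times Y^N$, with points $p=(x,y_1,\dots,y_N)$. Put $\chi(u):=u/(1+|u|^2)^{1/2}$ for $u\in Y$. Starting from $Q_1:=I$, define smooth functions on $H$ by
$$\begin{aligned}
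g_j&:=\varepsilon_jr_j\Psi(x/r_j,Q_j),&\qquad M_j&:=(D_x\Psi)(x/r_j,Q_j),\\
u_j&:=(y_j-g_j)/(\varepsilon_j^2r_j),&\tau_j&:=M_j^*\chi(u_j),
\end{aligned}$$
$$Q_{j+1}:=Q_j-\tau_j\otimes\tau_j+\varepsilon_j^3I.$$
By Lemma 5.3(a), $\tau_j\otimes\tau_j\le Q_j$. By induction, $\varepsilon_{j-1}^3I\le Q_j\le2I$, so the definitions make sense. Summing the recursion, we obtain at every point of $H$
$$\sum_{j=1}^N\langle\tau_j,v\rangle^2\le2|v|^2\qquad\forall v\in\mathbb R^m. \tag{5.4}$$

Set
$$E:=\{p\in H:\ |x|\le2a,\ \ |u_j(p)|\le1\text{ for all }j\}.$$
Since $g_j$ depends only on $x,y_1,\dots,y_{j-1}$, the map $\Theta(p):=(x,y_1-g_1,\dots,y_N-g_N)$ is a diffeomorphism of $H$. It carries $E$ onto a product of closed balls. Thus $E$ is compact and has a point above each $x\in B[0,2a]$. On $E$ one has $|y_j|\le2\varepsilon_jr_j$, so $|y|\le4\varepsilon_1r_1$. In particular $E\subset B[0,\rho]$.

*Step 3: derivatives.* We claim that
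$$\|D^kQ_j\|\le(\varepsilon_{j-1}^{10}/r_j)^k\qquad(k=1,2). \tag{5.5}$$
This is clear for $j=1$. Assume it for $j$. By Lemma 5.3(b), the maps $\Psi(x/r_j,Q_j)$ and $M_j$ have first derivatives bounded by $C\varepsilon_j^{-6}/r_j$ and second derivatives bounded by $C\varepsilon_j^{-9}/r_j^2$. Also $\|M_j\|\le\sqrt2$, and $\chi$, $D\chi$, $D^2\chi$ are bounded by absolute constants. Hence the $k$th derivatives of $u_j$, $\tau_j$ and $Q_{j+1}$ are bounded by
$$C(\varepsilon_j^{-7}/r_j)^k\le C(\varepsilon_j^{13}/r_{j+1})^k\le(\varepsilon_j^{10}/r_{j+1})^k.$$
This proves (5.5).

Now combine (5.5) with Lemma 5.3(a), (b) for $\delta=\varepsilon_{j-1}^3$. Writing $h_x$ for the $\mathbb R^m$-component of $h\in H$, we get
$$|Dg_j\,h-\varepsilon_jM_jh_x|\le\varepsilon_j\varepsilon_{j-1}^3|h|,\qquad\|D^2g_j\|\le C\varepsilon_j/r_j. \tag{5.6}$$

*Step 4: the modulus.* Let $\nu$ be a proximal normal at $p\in E$. Then
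$$\nu=D\Theta(p)^*(\nu_0,\mu_1u_1,\dots,\mu_Nu_N),$$
where the vector in parentheses is normal to the convex set $\Theta(E)$ at $\Theta(p)$. Here $u_j=u_j(p)$, $\mu_j\ge0$, and $\mu_j=0$ unless $|u_j|=1$. Let $|\mu|:=(\sum\mu_j^2)^{1/2}$. By (5.6), the $Y^N$-component of $\nu$ differs from $(\mu_ju_j)_j$ by at most $\varepsilon_1|\mu|$. Hence $|\mu|\le2|\nu|$.

Let $p+h\in E$ and $s:=|h|>0$. The normal inequality for $\Theta(E)$ gives
$$\langle\nu,h\rangle\le\sum_j\mu_j\big\langle u_j,\ g_j(p+h)-g_j(p)-Dg_j(p)h\big\rangle.$$
By (5.6), (5.2) and concavity, the terms with $r_j\ge s$ contribute at most
$$C|\mu|s^2\sum_{r_j\ge s}\varepsilon_j/r_j\le C|\mu|\,s\,\omega(s).$$

For the other terms, $\varepsilon_j\le\omega(s)$. Moreover $|g_j|\le\varepsilon_jr_j$, and $M_j^*u_j=\sqrt2\,\tau_j$ when $\mu_j>0$. By (5.6) and (5.4), these terms contribute at most
$$\omega(s)\sum_{r_j<s}\mu_j\Big(2r_j+\sqrt2\,|\langle\tau_j,h_x\rangle|+\varepsilon_{j-1}^3s\Big)\le7|\mu|\,s\,\omega(s).$$
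So (2.1) holds with $C\omega$. By Lemma 2.1, $E$ has modulus $C\omega$.

*Step 5: there is no retraction.* Suppose $R:B[0,\rho]\to E$ is $L$-Lipschitz and fixes $E$. For $|x|\le2a$ write
$$p(x):=R(x,0)=(\phi(x),f_1(x),\dots,f_N(x)).$$
Comparison with a point of $E$ above $x$ gives
$$|\phi(x)-x|\le4L\varepsilon_1r_1\le r_1/8. \tag{5.7}$$
Let $Z_0$ and $V$ be independent and uniformly distributed on the spheres of $\mathbb R^m$ of radii $a$ and $1$. Put $Z_t:=Z_0+tV$ for $0\le t\le r_1$.

Fix $j$. Let $l:=\lfloor r_1/r_j\rfloor$ and $s:=r_1/l\in[r_j,2r_j]$. Let $\theta$ be uniform on $\{0,s,\dots,(l-1)s\}$ and independent of $(Z_0,V)$. Set
$$h:=\big(\phi(Z_{\theta+s})-\phi(Z_\theta)\big)/r_j.$$
Then $|h|\le2L$. The average over $\theta$ telescopes, so (5.7) gives $\mathbb E\langle h,V\rangle\ge3/4$.

Let $Q:=Q_j(p(Z_\theta))$, and let $W$ be the span of the vectors $\tau_i(p(Z_\theta))$, $i<j$. The positive matrix $Q$ leaves $W$ invariant and acts on $W^\perp$ as a scalar not less than $1$. Therefore
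$$\langle Qh,h\rangle^{1/2}\ge|P_{W^\perp}h|\ge\langle h,V\rangle-2L|P_WV|. \tag{5.8}$$

Write $V=V'+V''$, with $V'$ parallel and $V''$ orthogonal to $Z_\theta$. Since $|Z_\theta|\ge a/2$,
$$\mathbb E|V'|\le\frac2a\big(\mathbb E|\langle Z_0,V\rangle|+r_1\big)\le\frac2{\sqrt m}+\frac1{32L}.$$
Given $Z_\theta$, the subspace $W$ is fixed and the law of $V''$ is invariant under the orthogonal group of $Z_\theta^\perp$. Hence $\mathbb E|P_WV''|^2\le N/(m-1)$. By (5.3), $\mathbb E|P_WV|\le1/(8L)$, and (5.8) yields
$$\mathbb E\langle Qh,h\rangle^{1/2}\ge1/2.$$

One has $\langle Qh,h\rangle\le8L^2$, and $\frac12(1-e^{-2q})\ge q/(25L^2)$ for $0\le q\le8L^2$. Since $p(x)\in E$, the vector $f_j(x)/(\varepsilon_jr_j)$ is within $2\varepsilon_1$ of $\psi(\phi(x)/r_j,Q_j(p(x)))$. Lemma 5.3(c) now gives
$$\mathbb E|f_j(Z_{\theta+s})-f_j(Z_\theta)|\ge\varepsilon_jr_j\Big(\frac1{10L}-4\varepsilon_1\Big)\ge\frac{\varepsilon_js}{40L}.$$
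By the Cauchy–Schwarz inequality,
$$\mathbb E\,\frac1{r_1}\int_0^{r_1}\Big|\frac d{dt}f_j(Z_t)\Big|^2dt\ge\frac{\varepsilon_j^2}{1600L^2}.$$
The sum over $j$ of the left-hand sides is at most $L^2$, since $t\mapsto p(Z_t)$ is $L$-Lipschitz. This contradicts (5.1). □

*Proof of Theorem 5.1.* For $k\ge1$, let $E_k\subset H_k$ be given by Proposition 5.2 for the modulus $2^{-k-5}\omega$, with $L=k$ and $\rho=2^{-k}$.

By Dvoretzky's theorem, every infinite dimensional Banach space contains almost Euclidean subspaces of each finite dimension ([3, Chapter 12]). Applying it within Mazur's construction of basic sequences ([12, Section 1.a]), we get linear maps $J_k:H_k\to X$ with $|h|\le\|J_kh\|\le2|h|$, whose ranges form a Schauder decomposition of their closed span with constant at most $2$. In particular $|h_k|\le4\|\sum_iJ_ih_i\|$. The set
$$E:=\Big\{\sum_kJ_ke_k:\ e_k\in E_k\Big\}$$
is compact. If $x,y\in E$ and $s=\|x-y\|$, their $k$th coordinates are at distance at most $4s$. Thus
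$$d_E((1-t)x+ty)\le\sum_k2\cdot2^{-k-5}\,t(1-t)\,4s\,\omega(4s)\le t(1-t)\,s\,\omega(s),$$
and $E$ has modulus $\omega$.

Suppose $R:B(e,\rho)\to E$ is $L$-Lipschitz and fixes $E\cap B(e,\rho)$, where $e=\sum J_ke_k\in E$. Take $k\ge8L$ with $2^{2-k}<\rho$. The $k$th coordinate of $R(e+J_k(h-e_k))$ is an $8L$-Lipschitz function of $h\in B[0,2^{-k}]$ which takes its values in $E_k$ and fixes $E_k$. This contradicts the choice of $E_k$. □

Theorems 3.1 and 5.1 give a characterization of finite dimensional spaces.

**Corollary 5.4.** *A Banach space is finite dimensional if and only if each of its nonempty compact intrinsically approximately convex subsets is a Lipschitz retract of a neighborhood.*

In Hilbert spaces we obtain the exact exponent on the logarithmic scale.

**Corollary 5.5.** *Let $H$ be an infinite dimensional Hilbert space, let $\alpha>0$, and let $\omega$ be a modulus equal to $(\log1/t)^{-\alpha}$ near $0$. The following assertions are equivalent:*

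(a) *$\alpha>1/2$;*

(b) *every nonempty closed subset of $H$ with modulus $\omega$ is, for each $\eta>0$, a $(1+\eta)$-Lipschitz retract of a tube around it;*

(c) *every nonempty compact subset of $H$ with modulus $\omega$ is a Lipschitz retract of a neighborhood.*

*Proof.* With $s=\log(1/t)$, the integrals in (1.2) and (1.3) become $\int^\infty s^{-2\alpha}ds$ and $\int^\infty s^{-2\alpha}(\alpha\log s)^{-1}ds$. The first converges for $\alpha>1/2$, and the second diverges for $\alpha\le1/2$. Thus (a)⇒(b) by Theorem 4.1 and (c)⇒(a) by Theorem 5.1. The implication (b)⇒(c) is obvious. □

**Remark 5.6.** If $\omega$ satisfies (1.3), so does $\min(\omega,\varepsilon)$ for every $\varepsilon>0$. Proposition 5.2 therefore shows that, however large $\eta$ is, the number $\varepsilon$ in Theorem 3.1 cannot be chosen independently of $n$.
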